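# A Short Best-of-Three-Worlds Proof for Dueling Bandits with Borda Winner

Claude

*Autonomous unpublished manuscript*

## Abstract

In dueling bandits, a learner picks two arms per round and sees only which one wins. Hu, Zhang and Kong (2026) state that one follow-the-regularized-leader (FTRL) algorithm has nearly optimal Borda regret in adversarial, stochastic and corrupted environments. We give a short, self-contained proof of all the guarantees in their theorem, with fewer logarithmic factors. The proof uses a different FTRL algorithm. Some change is necessary, because we show that the original algorithm, as specified, has regret $\tilde\Omega(T^{5/9})$ on a two-armed stochastic instance. Ours uses the $2/3$-Tsallis entropy with the deterministic learning rate $t^{-2/3}$. Exploration, variance and regularization then each cost a constant multiple of one quantity, and Hölder's inequality finishes the proof. With $K$ arms, horizon $T$, gaps $\Delta(i)$ and corruption level $C$, the regret is $O(K^{1/3}T^{2/3})$, $O(B)$ and $O(B+(C^2B)^{1/3})$ in the three environments, where $B=\sum_{i:\Delta(i)>0}\ln(eT)/\Delta(i)^2$.

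## 1 Introduction

Dueling bandits model sequential decisions in which comparisons are easier to obtain than numerical rewards (Yue et al., 2012). One natural benchmark is the Borda winner, the arm most likely to beat a random opponent. It exists for every sequence of preferences. Competing with it is costly, since an arm's score can be learned only through duels with all opponents, including poor ones. The worst-case regret is therefore of order $K^{1/3}T^{2/3}$, although fixed preferences allow logarithmic regret (Saha et al., 2021).

Hu et al. (2026) seek both rates from a single algorithm, together with robustness to corruption. Their analysis resembles that of Ito et al. (2022) for feedback graphs. It couples the learning and exploration rates through data-dependent recursions, which it controls with six lemmas and a proposition. Tsuchiya & Ito (2024) simplified such recursions considerably, but their method still requires a separate analysis of an adaptive learning rate.

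In this paper, we show that the Borda problem needs no adaptive learning rate. Our proof consists of a moment calculation, a one-step potential inequality and Hölder's inequality. It invokes no result from the online learning literature. Table 1 compares the bounds.

We prove every bound in Theorem 1 of Hu et al., in their model, for the algorithm of Section 4. Appendix B shows that their statement is false for their own parameter schedule. Throughout, references to their formulas and numbering are to the submitted version of their paper.

**Table 1:** Orders of Borda regret bounds. Here $B'=K\log T\log(KT)/\Delta_{\min}^2$ and $B\le K\ln(eT)/\Delta_{\min}^2$.

| Algorithm | Adversarial | Stochastic | Corrupted |
|---|---|---|---|
| Dueling-EXP3 (Saha et al., 2021) | $\tilde O(K^{1/3}T^{2/3})$ | — | — |
| BCB (Saha et al., 2021) | — | $K\log(KT)/\Delta_{\min}^2$ | — |
| Hu et al. (2026), as stated | $(K\log T\log(KT))^{1/3}T^{2/3}$ | $B'$ | $B'+(C^2B')^{1/3}$ |
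| This paper | $K^{1/3}T^{2/3}$ | $B$ | $B+(C^2B)^{1/3}$ |

## 2 Related Work

For the Borda objective, Saha et al. (2021) give separate stochastic and adversarial algorithms and an $\Omega(K^{1/3}T^{2/3})$ lower bound. Akash et al. (2026) treat both regimes, also for multi-way duels, by combining elimination, a deviation test and a switch to EXP3. Their stochastic bound contains $\sum_i K\log(KT)/\Delta(i)^2$. Measuring a Borda score by dueling a uniform opponent, as we do, is the well-known Borda reduction (see Jamieson et al., 2015). Saha & Gaillard (2022) cover all three environments for the Condorcet objective.

Best-of-three-worlds proofs usually rest on self-bounding (Wei & Luo, 2018; Zimmert & Seldin, 2021), and so does ours. For problems with minimax rate $T^{2/3}$, existing approaches include adaptive learning rates (Ito et al., 2022; Tsuchiya & Ito, 2024; Lee & Yoo, 2026) and layered reductions (Dann et al., 2023). The simplest we know is that of Tsuchiya & Ito. For the closely related problem of bandits with paid observations, at unit cost, they obtain leading terms $(K\log K)^{1/3}T^{2/3}$ and $K\log K\log T/\Delta_{\min}^2$.

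The closest algorithm to ours is that of Rouyer & Seldin (2020) for decoupled bandits, where exploration is free. We take from it the $2/3$-Tsallis entropy and exploration proportional to the $2/3$ power of the FTRL weights. The implicit normalization is due to Audibert & Bubeck (2009), and the potential argument follows Abernethy et al. (2015) and Zimmert & Seldin (2021). One-sided estimators and estimators of differences are standard (Lattimore & Szepesvári, 2020). Special treatment of the currently favored arm appears in Dann et al. (2023) and Tsuchiya & Ito (2024). Our contribution is to combine these ideas so that all error terms have the same form.

## 3 Problem Setting

There are $K\ge2$ arms. In round $t$, the environment chooses $M_t\in[0,1]^{K\times K}$ with $M_t(i,j)+M_t(j,i)=1$ for all $i,j$. This choice may depend on earlier rounds. The learner picks $x_t,y_t\in[K]$ and observes $f_t\sim\mathrm{Ber}(M_t(x_t,y_t))$. The two arms may coincide, as they may in the algorithms of Saha et al. (2021) and Hu et al. (2026).

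The Borda score and its shifted version are
$$\sigma_t(i)=\frac1{K-1}\sum_{j\ne i}M_t(i,j),\qquad w_t(i)=\frac1K\sum_{j}M_t(i,j)\in[0,1].$$
Let $i^*$ maximize $\mathbf E\sum_{t=1}^T w_t(i)$. The shifted regret is
$$R_T^b=\mathbf E\sum_{t=1}^T r_t,\qquad r_t=w_t(i^*)-\tfrac12\big(w_t(x_t)+w_t(y_t)\big).$$
Replacing $w_t$ by $\sigma_t$ gives the Borda regret $R_T=\frac K{K-1}R_T^b$. Every upper bound below therefore holds for $R_T$ after doubling. We write $\mathbf E_t$ for expectation given $M_t$ and all earlier rounds.

### 3.1 Preference Regimes

Let $\Delta:[K]\to[0,1]$ vanish at exactly one arm $i^\circ$, and put $\Delta_{\min}=\min_{i\ne i^\circ}\Delta(i)$. For $C\ge0$, the $(\Delta,C,T)$ self-bounding constraint is
$$R_T^b\ge\mathbf E\sum_{t=1}^T\tfrac12\big(\Delta(x_t)+\Delta(y_t)\big)-C.\tag{1}$$

**Stochastic environments.** The scores are fixed, or i.i.d., with mean $w$ and a unique best arm $i^\circ$. Then (1) holds with $\Delta(i)=w(i^\circ)-w(i)$ and $C=0$.

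**Corrupted environments.** The scores satisfy $\sum_t\|w_t-w_t'\|_\infty\le C$ for a stochastic sequence $w_t'$. Comparing with $i^\circ$ gives (1) with $2C$ in place of $C$.

**Adversarial environments.** Nothing further is assumed.

## 4 Algorithm

Let $W_t=\sum_{s<t}\hat u_s\in\mathbb R^K$ be the sum of the past estimates. Define
$$z_t(i)=\lambda_t-W_t(i),\qquad d_t(i)=\frac{t^2}{z_t(i)^3},\qquad \gamma_t(i)=\frac{t}{z_t(i)^2}=t^{-1/3}d_t(i)^{2/3},\tag{2}$$
where $\lambda_t>\max_iW_t(i)$ is chosen so that $\sum_id_t(i)=1$. There is exactly one such $\lambda_t$, since the sum decreases continuously from $\infty$ to $0$. The proof of Lemma 2 shows that $d_t$ is an FTRL distribution: for $W=W_t$, it attains the maximum over probability vectors $p$ in
$$\Phi_t(W)=\max_p\Big\{\langle W,p\rangle+\tfrac32t^{2/3}\Big(\sum_ip(i)^{2/3}-1\Big)\Big\}.\tag{3}$$

Call $k_t\in\arg\max_id_t(i)$ the *leader*, and put $\delta_t=\sum_{i\ne k_t}\gamma_t(i)$. This sum omits the largest term, and $\sum_id_t(i)^{2/3}\le K^{1/3}$ by concavity. Hence, for every arm $j$,
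$$\delta_t\le t^{-1/3}\sum_{i\ne j}d_t(i)^{2/3}\le(K/t)^{1/3}.\tag{4}$$
In particular, $\delta_t\le\frac12$ when $t>8K$.

**Algorithm 1: FTRL with tests against the leader**

In rounds $t\le8K$, draw $x_t,y_t$ independently from $d_t$ and set $\hat u_t=0$, so that $d_t$ stays uniform. In each later round:

1. Select at most one arm to *test*, choosing each $i\ne k_t$ with probability $\gamma_t(i)$.
2. If no arm is tested, draw $x_t,y_t$ independently from $d_t$.
3. If $i$ is tested, draw $J$ uniformly from $[K]$. Play $(x_t,y_t)=(k_t,J)$ or $(J,i)$, each with probability $\frac12$.
4. Observe $f_t$. Set $\hat u_t(k_t)=0$ and
$$\hat u_t(i)=1-\frac{2f_t\,\mathbf 1\{i\text{ is tested}\}}{\gamma_t(i)}\qquad(i\ne k_t).$$

The only input is $K$.

## 5 Regret-Bound Analysis

As in Hu et al. (2026), we measure the concentration of the FTRL distributions by
$$\bar S=\min_j\mathbf E\sum_{t=1}^T\big(1-d_t(j)\big).$$

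**Remark 1.** The following heuristic explains the exponent and is not used in the proof. With Tsallis exponent $\beta$, an arm of weight $d$ tested with probability $\gamma$ costs about $\gamma$ in exploration, $t^{-2/3}d^{2-\beta}/\gamma$ in variance and $t^{-1/3}d^\beta$ in regularization. These agree for all $d$ exactly when $\beta=2/3$ and $\gamma=t^{-1/3}d^{2/3}$.

**Theorem 1.** *For all $K\ge2$ and $T\ge1$, and in every environment, Algorithm 1 satisfies*
$$R_T^b\le11\big(K\ln(eT)\big)^{1/3}\bar S^{2/3}\qquad\text{and}\qquad R_T^b\le17K^{1/3}T^{2/3}.\tag{5}$$
*Under the self-bounding constraint (1), it also satisfies*
$$R_T^b\le28^3B+28(C^2B)^{1/3},\qquad B=\sum_{i\ne i^\circ}\frac{\ln(eT)}{\Delta(i)^2}.\tag{6}$$

These bounds imply all those in Theorem 1 of Hu et al. That theorem asserts $R_T\le\bar k\max\{\bar S^{2/3},m_1^2\}$, then $R_T=O(\bar kT^{2/3})$ for $T\ge K^3$, and $R_T=O(\bar k^3/\Delta_{\min}^2+(C^2\bar k^3/\Delta_{\min}^2)^{1/3})$ under (1). Here $m_1,m_2$ are tuning parameters, and $\bar k$ is a constant times
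$$m_1+\frac1{\sqrt{m_1}}\Big(\frac{K\log T}{m_2}+m_2\Big)\sqrt{\log(KT)}\ \ge\ 3\big(K\log T\log(KT)\big)^{1/3}.$$
The inequality is AM–GM applied twice. So (5) and (6) give all three bounds for every admissible $m_1,m_2$, the case $T=1$ being trivial. The second bound in (5) also matches the lower bound of Saha et al. (2021) up to a constant.

**Discussions.** Three parts of the earlier analyses are no longer needed.

- *Learning-rate recursions.* Hu et al. sum two coupled adaptive sequences. Tsuchiya & Ito (2024) group rounds by entropy level and prove that consecutive entropies are comparable. Our schedule requires only the sums $\sum_t1/t$ and $\sum_tt^{-1/3}$.
- *A separate stability bound for the leading arm.* Self-bounding needs errors that vanish as $d_t$ concentrates, and both papers use a two-part regularizer in obtaining them. Our estimate for the leader is zero, so it has no variance to control.
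- *Extra exploration to keep estimates small.* Both papers add a term to the exploration rate for this purpose. We need only $\hat u_t(i)\le1$, which holds by definition.

**Proof of the main theorem.** Everything follows from one bound.

**Proposition 1.** $R_T^b\le11\,\mathbf E\sum_{t=1}^T\delta_t$.

The proposition combines the next two lemmas. All three statements are proved in Appendix A.

**Lemma 1.** *For $t>8K$, we have $\mathbf E_t\hat u_t(i)=w_t(i)-w_t(k_t)$ for all $i$, and $\mathbf E_t\sum_i(\gamma_t(i)\hat u_t(i))^2\le4\delta_t$.*

**Lemma 2.** *For all $t\ge1$,*
$$\Phi_t(W_{t+1})-\Phi_{t-1}(W_t)\le\langle\hat u_t,d_t\rangle+2\sum_i\big(\gamma_t(i)\hat u_t(i)\big)^2+\tfrac32\delta_t.$$

Proposition 1, (4) and $\sum_{t\le T}t^{-1/3}\le\frac32T^{2/3}$ give the second bound in (5).

Now fix an arm $j$ and weights $a_i>0$ for $i\ne j$. By Proposition 1, (4) and Hölder's inequality, applied jointly to the sums and the expectation,
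$$
\begin{aligned}
R_T^b&\le11\,\mathbf E\sum_{t=1}^T\sum_{i\ne j}\Big(\frac1{ta_i^2}\Big)^{1/3}\big(a_id_t(i)\big)^{2/3}\\
&\le11\Big(\sum_{i\ne j}\frac{\ln(eT)}{a_i^2}\Big)^{1/3}\Big(\mathbf E\sum_{t=1}^T\sum_{i\ne j}a_id_t(i)\Big)^{2/3}.
\end{aligned}\tag{7}
$$
Taking $a_i=1$ and minimizing over $j$ gives the first bound in (5).

Finally, take $j=i^\circ$ and $a_i=\Delta(i)$. In every round, both arms are drawn from $d_t$ with conditional probability at least $\frac12$. Thus (1) gives
$$\mathbf E\sum_t\langle\Delta,d_t\rangle\le2(R_T^b+C)\le4\max\{R_T^b,C\}.$$
Since $11\cdot4^{2/3}<28$, inequality (7) yields $R_T^b\le28B^{1/3}\max\{R_T^b,C\}^{2/3}$. If $R_T^b>C$, this means $R_T^b\le28^3B$. Otherwise $R_T^b\le28(C^2B)^{1/3}$. This proves (6). ∎

## 6 Conclusion and Future Scopes

Best-of-three-worlds Borda regret follows from one regularizer, a deterministic schedule and two elementary lemmas. The resulting bounds are minimax optimal against an adversary and depend on the individual gaps under stochastic preferences. The proof relies on being able to test each arm at its own rate. It would be interesting to know which feedback graphs and partial monitoring games allow the same argument, and whether (6) extends to several optimal arms.

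## A Supplementary Proofs of the Lemmas and the Proposition

### A.1 Lemma 1

*Proof.* The leader's estimate is zero, so it has the stated mean and contributes nothing to the sum. Fix $i\ne k_t$, and write $\gamma=\gamma_t(i)$ and $X=f_t\mathbf 1\{i\text{ is tested}\}\in\{0,1\}$. The duel $(k_t,J)$ has mean outcome $w_t(k_t)$, and the duel $(J,i)$ has mean outcome $1-w_t(i)$. Therefore
$$\mathbf E_tX=\tfrac\gamma2\big(w_t(k_t)+1-w_t(i)\big)\le\gamma.$$
This gives the mean of $\hat u_t(i)=1-2X/\gamma$. Since $X^2=X$, it also gives
$$\mathbf E_t\big(\gamma\hat u_t(i)\big)^2=\gamma^2+4(1-\gamma)\mathbf E_tX\le4\gamma.$$
Sum over $i\ne k_t$. ∎

### A.2 Lemma 2

*Proof.* For $q\ge0$ and $z>0$, AM–GM applied to $\frac{qz}2,\frac{qz}2,\frac{t^2}{2z^2}$ gives
$$\tfrac32(tq)^{2/3}\le qz+\frac{t^2}{2z^2},$$
with equality when $q=t^2/z^3$. Put $q=p(i)$ and $z=\lambda_t-W(i)$, and sum over $i$. Whenever $\max_iW(i)<\lambda_t$, we obtain
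$$\Phi_t(W)\le\lambda_t-\tfrac32t^{2/3}+\sum_i\frac{t^2}{2(\lambda_t-W(i))^2}.\tag{8}$$
For $W=W_t$, the choice $p=d_t$ gives equality, so $d_t$ attains the maximum in (3).

*Changing $t$.* Using $p=d_t$ as a candidate in $\Phi_{t-1}(W_t)$ gives
$$\Phi_t(W_t)-\Phi_{t-1}(W_t)\le\tfrac32\big(t^{2/3}-(t-1)^{2/3}\big)\Big(\sum_id_t(i)^{2/3}-1\Big)\le\tfrac32\delta_t,$$
because $t^{2/3}-(t-1)^{2/3}\le t^{-1/3}$ and $d_t(k_t)\le1$. For $t\le8K$ we have $\hat u_t=0$, and the lemma follows.

*Changing $W$.* Let $t>8K\ge16$. Since $d_t(i)\le1$, we have $z_t(i)\ge t^{2/3}>6$. Hence $s_i=\hat u_t(i)/z_t(i)\le\frac16$, and (8) applies to $W_{t+1}$. For every $s\le\frac16$,
$$\frac1{(1-s)^2}-1=2s+s^2\Big(\frac2{1-s}+\frac1{(1-s)^2}\Big)\le2s+4s^2.$$
Using (8) at $W_{t+1}$, its equality case at $W_t$, and then (2), we get
$$\Phi_t(W_{t+1})-\Phi_t(W_t)\le\sum_i\frac{t^2(2s_i+4s_i^2)}{2z_t(i)^2}=\langle\hat u_t,d_t\rangle+2\sum_i\big(\gamma_t(i)\hat u_t(i)\big)^2.$$
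Add the bounds for the two changes. ∎

### A.3 Proposition 1

*Proof.* Put $D_t=\hat u_t(i^*)-\Phi_t(W_{t+1})+\Phi_{t-1}(W_t)$. We have $\Phi_0(0)=0$, and the point mass at $i^*$ is a candidate in (3). Therefore
$$\sum_{t=1}^TD_t=W_{T+1}(i^*)-\Phi_T(W_{T+1})\le0.$$
It suffices to show that $\mathbf E_tr_t\le\mathbf E_tD_t+11\delta_t$ in each round.

For $t\le8K$, the distribution $d_t$ is uniform, so $\delta_t=(K-1)/(tK^2)^{1/3}\ge\frac14$. Lemma 2 gives $D_t\ge-\frac32\delta_t$. Hence $r_t\le1\le4\delta_t\le D_t+11\delta_t$.

For $t>8K$, both arms are drawn from $d_t$ with probability $1-\delta_t$, and scores lie in $[0,1]$. Thus
$$
\begin{aligned}
\mathbf E_tr_t&\le w_t(i^*)-\langle w_t,d_t\rangle+\delta_t\\
&=\mathbf E_t\big[\hat u_t(i^*)-\langle\hat u_t,d_t\rangle\big]+\delta_t&&\text{(Lemma 1)}\\
&\le\mathbf E_tD_t+\big(8+\tfrac32+1\big)\delta_t&&\text{(Lemmas 2 and 1).}
\end{aligned}
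$$
Take expectations and sum over $t$. ∎

## B Why the Original Algorithm Must Be Changed

This appendix is not needed for Theorem 1. Here all symbols refer to the algorithm of Hu et al. (2026). It draws both arms independently from $\pi_t(i)=(1-\delta_t)d_t(i)+\delta_t/K$. Their equation (4) sets $\alpha_1=\max\{m_2,8K\}$ and
$$\delta_t'=\frac{m_1v_t}{4\big(m_1+(\sum_{s\le t}v_s)^{1/3}\big)},\qquad\alpha_{t+1}=\alpha_t+\frac{m_2v_t}{\delta_t'\sqrt{m_1+L_{t-1}}},\qquad\delta_t=\delta_t'+\Big(\frac K{\alpha_t}\Big)^{1/3}.$$
We use only that $0<v_t\le1$, $L_{t-1}\ge0$ and $m_1\ge2\ln K>1$.

**Proposition 2.** *Let $K=2$ and $M_t(1,2)=1$ for all $t$. For every admissible $m_1,m_2$, that algorithm has*
$$R_T\ge\tfrac14(1+m_2)^{-1/3}T^{5/9}.$$

*Proof.* For $t\le T$, we have $v_t/\delta_t'\le4(1+t^{1/3})\le8T^{1/3}$. Each increment of $\alpha_t$ is therefore at most $8m_2T^{1/3}$, so $\alpha_t\le16(1+m_2)T^{4/3}$. It follows that $\delta_t\ge\frac12(1+m_2)^{-1/3}T^{-4/9}$. The two Borda scores are $1$ and $0$, so $R_T=\mathbf E\sum_t\pi_t(2)\ge\frac12\mathbf E\sum_t\delta_t$. ∎

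Their recommended tuning has $m_2=\Theta(\sqrt{\log T})$ on this stochastic instance. The regret is then $\tilde\Omega(T^{5/9})$, whereas their theorem asserts $O(\log^2T)$. Their bound in terms of $\bar S$ fails as well. Indeed, $\delta_t\le\frac34$ gives $\bar S\le4R_T$, so that bound would force $R_T\le\max\{16\bar k^3,\bar km_1^2\}=O(\log^2T)$.

The gap is in the proof of their Proposition 1. It estimates $\sum_t1/\alpha_t$, but its final display requires an estimate of $\sum_t(K/\alpha_t)^{1/3}$.
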